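# A Finite SVD Algorithm for Near-Optimal Sparse Truncation and Rank-1 Deflation of Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The higher-order singular value decomposition (HOSVD) gives good bases for truncating a tensor to a box of indices. We treat arbitrary downward-closed index sets, such as hyperbolic crosses. A finite sequence of SVDs produces a single system of orthonormal bases that competes, on all such sets at once, with the best bases for each set. For a fixed order, the index set is dilated by a polylogarithmic factor, and the squared error is at most $1+\varepsilon$ times the optimum plus a prescribed tolerance. No constant dilation can achieve this. A sequence of projections onto Kronecker vectors then gives a rank-1 deflation. With $m$ times a polylogarithmic number of terms, it matches the best rank-$m$ error, up to a constant and the tolerance, in two settings: in the worst case over any class defined by a monotone weight in unknown bases, and with high probability for any core with decreasing magnitudes and random signs. In particular, it attains the optimal exponent for mixed smoothness, which the HOSVD bases can miss.**

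***Index Terms*—rank-1 approximation; deflation; tensor; singular value decomposition; hyperbolic cross.**

## I. Introduction

Approximating a tensor by a short sum of rank-1 terms is a basic task in signal processing and numerical analysis [1]. For $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$, with $\mathbb K=\mathbb R$ or $\mathbb C$ and $N\ge3$, the benchmark is

$$\rho_m(\mathcal T)=\inf_{\operatorname{rank}\mathcal X\le m}\|\mathcal T-\mathcal X\|, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. This problem is NP-hard already for $m=1$ [2], and it may have no minimizer for $m\ge2$ [3].

These difficulties motivate finite algorithms, which stop after a prescribed number of matrix factorizations. The truncated HOSVD [4] and its sequential version [5] are the standard examples. Da Silva, Comon and de Almeida introduced SeROAP [6], in which SVDs are followed by projections onto Kronecker vectors, and used it to extract rank-1 terms by deflation [7]. Their comparison theorem in [6] concerns one term of a three-way tensor. It leaves open how close many terms obtained by such means can come to (1). Even subtracting a best rank-1 term may increase the rank [8].

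Much is known when suitable bases are given. For mixed smoothness $s$, one keeps the coefficients in a hyperbolic cross [9] and groups them into rank-1 terms. This leads to the rate $m^{-sN/(N-1)}$, due to Temlyakov; see [10], and [10], [11] for lower bounds. A data tensor does not come with such bases. For matrices the SVD supplies them, since it is optimal for every truncation rank. For tensors, the guarantees of [4], [5] cover boxes only. The algorithms of [12] that run in polynomial time for growing $m$ compete with (1) on every three-way input, but use a number of terms quadratic in $m$.

We show that the missing bases can be computed. Let $U=(U_1,\dots,U_N)$ be unitary matrices. The *core* of $\mathcal T$ in the bases $U$ is $(U_1^{\mathsf H},\dots,U_N^{\mathsf H})\cdot\mathcal T$. For $\Lambda\subset\mathbb N^N$, with $\mathbb N=\{1,2,\dots\}$, let $P^U_\Lambda$ be the orthogonal projector that sets the core entries outside $\Lambda$ to zero. Put

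$$e_\Lambda(\mathcal T)=\min_U\|\mathcal T-P^U_\Lambda\mathcal T\|. \tag{2}$$

We call $\Lambda$ a *lower set* if $i\in\Lambda$ and $i'\le i$ entrywise imply $i'\in\Lambda$. For the single point $(1,\dots,1)$, (2) is the best rank-1 problem. For a box, it is the best multilinear rank problem. For the complement of an orthant, it is approximation by tensors of low slice rank [13]. For a hyperbolic cross, it asks for the best sparse-grid bases.

Theorem 1 approximates (2) for all lower sets with the same $U$, after a dilation of $\Lambda$ that is polylogarithmic for fixed $N$. To our knowledge, even the existence of such bases is new. Theorem 2 compares the resulting deflation with (1), for monotone weight classes and for cores with random signs. Section IV shows that the dilation is necessary, and that the HOSVD bases and SeROAP deflation lack these guarantees.

Several tools come from earlier work. The energy argument follows the weak regularity method of Frieze and Kannan [14]. Grouping a cross into rank-1 terms follows [10]. The lower bound on (1) counts sign patterns as in [15], [16]; see also [11].

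## II. Algorithm Description

We write $T_{(n)}$ for the mode-$n$ unfolding, $\boxtimes$ for the Kronecker product, and $\Pi_Z$ for the orthogonal projector onto a subspace $Z$. A *fiber* is a set of multi-indices in which all coordinates but one are fixed. For a vector $j$ of nonnegative integers, $2^j=(2^{j_1},\dots,2^{j_N})$.

### A. HOSVD and SeROAP

The HOSVD takes for $U_n$ the left singular vectors of $T_{(n)}$. Directions are thus ranked by their total energy, regardless of how that energy is spread over the other modes.

SeROAP builds a Kronecker vector $w$ from the principal singular vectors of successively smaller tensors. For $N=3$, it returns the rank-1 tensor with unfolding $T_{(1)}ww^{\mathsf H}$. We keep this projection and change the SVD phase.

### B. Computing the bases

For each vector $j$ of dyadic levels, Algorithm 1 repeatedly removes the leading singular subspaces in all modes, with dimension at most $2^{j_n}-1$ in mode $n$. It then orders the removed directions by level.

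> **input:** $\mathcal T$, a depth $J$, a number of rounds $t$
> **output:** unitary matrices $U_1,\dots,U_N$
>
> 1. For each $j\in\{0,\dots,J\}^N$, set $\mathcal Y\leftarrow\mathcal T$ and $W_n^j\leftarrow\{0\}$ for all $n$. Repeat $t$ times:
>    - for each $n$, let $Z_n$ be spanned by the leading $\min\{2^{j_n}-1,\operatorname{rank}Y_{(n)}\}$ left singular vectors of $Y_{(n)}$;
>    - set $\mathcal Y\leftarrow(I-\Pi_{Z_1},\dots,I-\Pi_{Z_N})\cdot\mathcal Y$, and $W_n^j\leftarrow W_n^j+Z_n$ for all $n$.
> 2. For $0\le l\le J$, set $V_n^l\leftarrow\sum_{j:\,j_n\le l}W_n^j$.
> 3. By Gram–Schmidt, form a unitary $U_n$ whose first $\dim V_n^l$ columns span $V_n^l$, for every $l$.

**Algorithm 1:** Computation of the bases.

Let $\mathcal Y_j$ be the final value of $\mathcal Y$ for the level vector $j$. Each $Z_n$ lies in the column space of the current unfolding, so it is orthogonal to its predecessors. Hence $\mathcal Y_j$ is the projection of $\mathcal T$ onto $\bigotimes_n(W_n^j)^\perp$.

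The algorithm performs at most $Nt(J+1)^N$ truncated SVDs, each on a matrix with $\prod_nI_n$ entries.

### C. Deflation by projections

> **input:** $\mathcal T$, the bases $U$, a number of terms $k$
> **output:** tensors $\mathcal X_1,\dots,\mathcal X_k$ of rank at most 1
>
> Set $\mathcal R\leftarrow\mathcal T$. For $b=1,\dots,k$:
> - choose a mode $n$, and a column $u_l$ of $U_l$ for each $l\ne n$, so that $w=\boxtimes_{l\ne n}u_l^*$ maximizes $\|R_{(n)}w\|$;
> - let $\mathcal X_b$ have mode-$n$ unfolding $R_{(n)}ww^{\mathsf H}$;
> - set $\mathcal R\leftarrow\mathcal R-\mathcal X_b$.

**Algorithm 2:** Rank-1 deflation.

In core coordinates, each step sets a fiber of largest norm to zero. Once the core is formed, this costs $\mathcal O(N\prod_nI_n)$ operations. We write $\mathcal R_k=\mathcal T-\sum_{b\le k}\mathcal X_b$.

## III. Theoretical Analysis

### A. One system of bases for all lower sets

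For a positive integer $\kappa$, the dilation of a lower set is

$$\kappa\Lambda=\{i:(\lceil i_1/\kappa\rceil,\dots,\lceil i_N/\kappa\rceil)\in\Lambda\}.$$

We say that $\Lambda$ has *depth* $J$ if replacing every $i_n$ by $\min\{i_n,2^J\}$ does not change membership in $\Lambda$. When $2^J\ge\max_nI_n$, every lower set agrees on the indices of $\mathcal T$ with one of depth $J$. Smaller values of $J$ give bounds that do not depend on the dimensions.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1]$, let $J\ge0$ be an integer, and set*

$$t=\lceil2N\ln(1/\delta)\rceil+\lceil N(J+1)^N/\varepsilon\rceil,\qquad \kappa=4t(J+1)^{N-1}. \tag{3}$$

*For every tensor $\mathcal T$, the bases $U$ returned by Algorithm 1 satisfy*

$$\|\mathcal T-P^U_{\kappa\Lambda}\mathcal T\|^2\le(1+\varepsilon)\,e_\Lambda(\mathcal T)^2+\delta^2\|\mathcal T\|^2$$

*simultaneously for all lower sets $\Lambda$ of depth $J$.*

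The proof uses two lemmas. Let $r=(r_1,\dots,r_N)$ consist of nonnegative integers. Call $\mathcal S$ *$r$-sliced* if $\mathcal S=\sum_n\mathcal S_n$, where the mode-$n$ unfolding of $\mathcal S_n$ has rank at most $r_n$. Applying a linear map in each mode preserves this property. Define

$$h_r(\mathcal Y)=\sum_{n=1}^N\sum_{a\le r_n}\sigma_a(Y_{(n)})^2,$$

where the singular values are in decreasing order and padded with zeros.

**Lemma 1.** *(a) Applying an orthogonal projector in each mode does not increase $h_r$.*

*(b) If $\mathcal S$ is $r$-sliced, then $\|\mathcal Y\|^2\le\|\mathcal Y-\mathcal S\|^2+h_r(\mathcal Y)$ for every $\mathcal Y$.*

*Proof.* In (a), each unfolding is multiplied on both sides by contractions, so no singular value increases.

For (b), let $\Pi_n$ act in mode $n$ as the projector onto the mode-$n$ column space of $\mathcal S_n$. Put $Q=\prod_n(I-\Pi_n)$. Since $Q\mathcal S=0$, we have $\|Q\mathcal Y\|\le\|\mathcal Y-\mathcal S\|$. The projectors $\Pi_n$ commute, so $I-Q\preceq\sum_n\Pi_n$. By Ky Fan's maximum principle,

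$$\|\mathcal Y\|^2-\|Q\mathcal Y\|^2\le\sum_n\|\Pi_n\mathcal Y\|^2\le h_r(\mathcal Y).\qquad\square$$

**Lemma 2.** *Let $r_n=2^{j_n}-1$, let $t$ be given by (3), and let $\mathcal S$ be $r$-sliced. Then*

$$h_r(\mathcal Y_j)\le\frac{\varepsilon}{(J+1)^N}\left(\|\mathcal T-\mathcal S\|^2+\delta^2\|\mathcal T\|^2\right).$$

*Proof.* Let $t_1,t_2$ be the two summands of $t$ in (3). Let $\mathcal Y^{(b)}$ be the tensor after $b$ rounds. Put $y_b=\|\mathcal Y^{(b)}\|^2$ and $E=\|\mathcal T-\mathcal S\|^2$.

A round removes at least as much energy as any one of its $N$ projections would remove alone. Therefore

$$y_b-y_{b+1}\ge h_r(\mathcal Y^{(b)})/N. \tag{4}$$

Apply to $\mathcal S$ the projections that map $\mathcal T$ to $\mathcal Y^{(b)}$. The result is $r$-sliced, and its squared distance to $\mathcal Y^{(b)}$ is at most $E$. Lemma 1(b) gives $h_r(\mathcal Y^{(b)})\ge y_b-E$. With (4), this yields

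$$y_{b+1}-E\le(1-1/N)(y_b-E),$$

and so $y_{t_1}\le E+\delta^2\|\mathcal T\|^2$.

By Lemma 1(a), $h_r(\mathcal Y^{(b)})$ is nonincreasing in $b$. Summing (4) over the last $t_2$ rounds gives $t_2\,h_r(\mathcal Y_j)/N\le y_{t_1}$, which proves the claim. $\square$

*Proof of Theorem 1.* We have $V_n^0=\{0\}$, and for $l\le J$,

$$\dim V_n^l\le t(J+1)^{N-1}\sum_{a=0}^l2^a\le\kappa\,2^{l-1}. \tag{5}$$

Put $V_n^{J+1}=\mathbb K^{I_n}$. For $j\in\{0,\dots,J\}^N$, let $B_j$ be the orthogonal projector onto

$$\bigotimes_{n=1}^N\left(V_n^{j_n+1}\cap(V_n^{j_n})^\perp\right).$$

These projectors are mutually orthogonal and sum to the identity. Each selects a block of the core in the bases $U$. Since $W_n^j\subset V_n^{j_n}$, we have

$$B_j\mathcal T=B_j\mathcal Y_j. \tag{6}$$

Fix a lower set $\Lambda$ of depth $J$. Let $U'$ attain (2), and put $\mathcal S=P^{U'}_\Lambda\mathcal T$.

Suppose first that $2^j\in\Lambda$. Every index $i$ in block $j$ satisfies $\min\{\lceil i_n/\kappa\rceil,2^J\}\le2^{j_n}$. This follows from (5) if $j_n<J$, and is immediate if $j_n=J$. As $\Lambda$ is a lower set of depth $J$, the whole block lies in $\kappa\Lambda$.

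Suppose next that $2^j\notin\Lambda$, and let $r_n=2^{j_n}-1$. Every $i\in\Lambda$ then has $i_n\le r_n$ for some $n$. Assigning each core entry of $\mathcal S$ in the bases $U'$ to one such mode shows that $\mathcal S$ is $r$-sliced. So is $B_j\mathcal S$. Lemma 1 and (6) give

$$\|B_j\mathcal T\|^2\le\|B_j(\mathcal T-\mathcal S)\|^2+h_r(B_j\mathcal T)\le\|B_j(\mathcal T-\mathcal S)\|^2+h_r(\mathcal Y_j).$$

Only blocks of the second kind contribute to the truncation error, and there are at most $(J+1)^N$ of them. Summing and using Lemma 2, we obtain

$$\|\mathcal T-P^U_{\kappa\Lambda}\mathcal T\|^2\le\|\mathcal T-\mathcal S\|^2+\varepsilon\left(\|\mathcal T-\mathcal S\|^2+\delta^2\|\mathcal T\|^2\right).\qquad\square$$

**Corollary 1.** *With the parameters (3), let $\Lambda$ be a lower set of depth $J$ that is covered by $\tau\ge1$ fibers. If $k\ge2\kappa^{N-1}\tau\ln(1/\delta)$, then*

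$$\|\mathcal R_k\|^2\le(1+\varepsilon)\,e_\Lambda(\mathcal T)^2+2\delta^2\|\mathcal T\|^2.$$

*Proof.* The set $\kappa\Lambda$ is covered by $\tau'=\kappa^{N-1}\tau$ fibers. Put $E=\|\mathcal T-P^U_{\kappa\Lambda}\mathcal T\|^2$. The core of $\mathcal R_b$ is that of $\mathcal T$ with some entries set to zero, so its energy in $\kappa\Lambda$ is at least $\|\mathcal R_b\|^2-E$. Some fiber carries at least a fraction $1/\tau'$ of that energy. Thus

$$\|\mathcal R_{b+1}\|^2-E\le(1-1/\tau')(\|\mathcal R_b\|^2-E).$$

It follows that $\|\mathcal R_k\|^2\le E+\delta^2\|\mathcal T\|^2$, and Theorem 1 bounds $E$. $\square$

### B. Comparison with the best rank-$m$ approximation

Let $\omega:\mathbb N^N\to(0,\infty)$ be nondecreasing in each index. Let $\mathcal E(\omega)$ be the set of tensors in $\mathbb K^{I_1\times\cdots\times I_N}$ whose core $\mathcal G$, in *some* orthonormal bases, satisfies $\sum_i\omega(i)^2|G_i|^2\le1$. Define

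$$\Theta_m(\omega)=\sup_{\mathcal T\in\mathcal E(\omega)}\rho_m(\mathcal T).$$

No method that returns $m$ terms, whatever its cost, has a smaller worst-case error on this class.

Given $m\ge1$ and $\delta\in(0,1)$, put

$$L=4^{N+2}N^2m,\qquad J=\lceil\log_2(L+1)\rceil,\qquad\varepsilon=1.$$

Take $t$ and $\kappa$ from (3), and let

$$k=\left\lceil2\kappa^{N-1}NL(1+\ln L)^{N-2}\ln(1/\delta)\right\rceil\le C_N\,m\,\ln^{2N(N-1)}(2m/\delta), \tag{7}$$

where $C_N$ depends only on $N$.

**Theorem 2.** *Run Algorithms 1 and 2 with these parameters.*

*(a) For every nondecreasing weight $\omega$ and every $\mathcal T\in\mathcal E(\omega)$,*

$$\|\mathcal R_k\|^2\le8\,\Theta_m(\omega)^2+2\delta^2\|\mathcal T\|^2.$$

*(b) Let $\mathcal T$ have core entries $a(i)\xi_i$ in some orthonormal bases, where $a\ge0$ is nonincreasing in each index and the $\xi_i$ are independent uniform signs. With probability at least $1-2e^{-N^2m}$,*

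$$\|\mathcal R_k\|^2\le8\cdot3^N\rho_m(\mathcal T)^2+2\delta^2\|\mathcal T\|^2.$$

The algorithms are not given the bases, $\omega$ or $a$.

For the proof, let $\nu(i)=\min_n\prod_{l\ne n}i_l$. Partition $\mathbb N^N$ into the boxes

$$D_j=\{i:2^{j_n}\le i_n<2^{j_n+1}\text{ for all }n\},\qquad j\ge0.$$

Call $j$ *large* if $\nu(2^j)\ge64N^2m$.

**Lemma 3.** *Let $\xi_i$, $i\in\mathbb N^N$, be independent uniform signs. With probability at least $1-2e^{-N^2m}$, the following holds. For every large $j$ and every tensor $\mathcal X$ of rank at most $m$ indexed by $D_j$, at least $|D_j|/4$ indices satisfy $\xi_i\operatorname{Re}X_i\le0$.*

*Proof.* We use Warren's theorem [15]: $M$ real polynomials of degree at most $N$ in $v\le M$ variables realize at most $(4eNM/v)^v$ sign vectors with no zero entry.

Fix a large $j$ and put $M=|D_j|$. The numbers $\operatorname{Re}X_i$ are nonzero polynomials of degree $N$ in the $v=2m\sum_n2^{j_n}$ real and imaginary parts of the factors. Moreover,

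$$x:=M/v\ge\frac{\nu(2^j)}{2mN}\ge32N.$$

For $N\ge3$ and $x\ge32N$, we have $\ln(4eNx)/x\le3/32$. There are thus at most $e^{3M/32}$ sign vectors with no zero entry.

Suppose that some $\mathcal X$ violates the assertion. A small perturbation of its factors gives one of these sign vectors that differs from $\xi$ in fewer than $M/4$ places. For each sign vector, this has probability at most $e^{-M/8}$ by Hoeffding's inequality. The failure probability for this $j$ is therefore at most $e^{-M/32}$.

At most $(q+1)^N$ boxes have $M=2^q$. For a large box, $M\ge64N^2m\ge576$, so both $N$ and $\ln(q+1)$ are at most $\sqrt M/8$. Hence $(q+1)^N\le e^{M/64}$. The total failure probability is at most

$$\sum_{q:\,2^q\ge64N^2m}e^{-2^q/64}\le2e^{-N^2m}.\qquad\square$$

*Proof of Theorem 2.* Let $\Lambda=\{i:\nu(i)\le L\}$. This is a lower set, and it has depth $J$ because $2^J>L$. At most $L(1+\ln L)^{N-2}$ tuples of $N-1$ positive integers have product at most $L$. Thus $\Lambda$ is covered by at most $NL(1+\ln L)^{N-2}$ fibers, and Corollary 1 gives

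$$\|\mathcal R_k\|^2\le2\,e_\Lambda(\mathcal T)^2+2\delta^2\|\mathcal T\|^2. \tag{8}$$

Define $j^-$ by $j_n^-=\max\{j_n-1,0\}$. Every index in $D_{j^-}$ is entrywise at most every index in $D_j$. Also, $i\in D_j$ implies $i_n\le4\cdot2^{j_n^-}$. So if $D_j$ contains an index outside $\Lambda$, then $\nu(2^{j^-})\ge L/4^{N-1}=64N^2m$, and $j^-$ is large.

*(a)* Let $i\notin\Lambda$ be an index of the tensor format, with $i\in D_j$. Choose signs for which the conclusion of Lemma 3 holds. Consider the tensor that has these signs on $D_{j^-}$, has magnitude $|D_{j^-}|^{-1/2}/\omega(i)$ there, and vanishes elsewhere. It belongs to $\mathcal E(\omega)$ by monotonicity.

Restriction to a box does not increase the rank. Hence this tensor is at distance at least $1/(2\omega(i))$ from every tensor of rank at most $m$. We conclude that $1/\omega(i)\le2\Theta_m(\omega)$ for all such $i$.

Truncating $\mathcal T$ to $\Lambda$ in the bases that place it in $\mathcal E(\omega)$ now gives $e_\Lambda(\mathcal T)\le2\Theta_m(\omega)$. Insert this in (8).

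*(b)* Extend $a$ and all cores by zero outside the format, extend the signs independently, and assume the conclusion of Lemma 3. Let $a_j=\min_{i\in D_j}a(i)$. A change of bases preserves the rank, and $\xi_i\operatorname{Re}X_i\le0$ implies $|a(i)\xi_i-X_i|\ge a(i)$. Therefore

$$\rho_m(\mathcal T)^2\ge\frac14\sum_{j\text{ large}}|D_j|\,a_j^2.$$

On $D_j$ we have $a(i)\le a_{j^-}$. For each $j'$, the boxes $D_j$ with $j^-=j'$ have total size at most $3^N|D_{j'}|$. It follows that

$$e_\Lambda(\mathcal T)^2\le\sum_{i\notin\Lambda}a(i)^2\le3^N\sum_{j'\text{ large}}|D_{j'}|\,a_{j'}^2\le4\cdot3^N\rho_m(\mathcal T)^2.$$

Again, insert this in (8). $\square$

The function $e_\Lambda$ is 1-Lipschitz. Thus (8) also covers inputs with arbitrary additive noise: the bound on $e_\Lambda$ increases by at most the norm of the noise.

**Corollary 2.** *Let $s>0$, $\omega_s(i)=(i_1\cdots i_N)^s$ and $m\ge2$. Take $\delta=m^{-sN/(N-1)}$ in the parameters of Theorem 2. Then every $\mathcal T\in\mathcal E(\omega_s)$ satisfies*

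$$\|\mathcal R_k\|\le2\,m^{-sN/(N-1)},\qquad k\le C_{N,s}\,m\ln^{2N(N-1)}m.$$

*No method has a larger exponent on this class uniformly in the dimensions.*

*Proof.* We have $\|\mathcal T\|\le1$ and $i_1\cdots i_N\ge\nu(i)^{N/(N-1)}$. Hence $e_\Lambda(\mathcal T)\le L^{-sN/(N-1)}$, and (7), (8) give the upper bounds.

For the last claim, take $i=(d,\dots,d)$ with $d=\lfloor L^{1/(N-1)}\rfloor+1$ in the proof of Theorem 2(a). When all $I_n\ge d$, this gives $\Theta_m(\omega_s)\ge d^{-sN}/2$. $\square$

## IV. Worst-Case Examples

### A. The dilation cannot be constant

**Proposition 1.** *For every integer $\kappa\ge1$ and every $C\ge1$, there are a three-way tensor $\mathcal T$, with dimensions at most $(2\kappa+1)^{\kappa+1}$, and a number $\eta>0$ with the following property. For all bases $U$, some lower set $\Lambda$ satisfies*

$$\|\mathcal T-P^U_{\kappa\Lambda}\mathcal T\|^2\ge C\,e_\Lambda(\mathcal T)^2+\eta.$$

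*Proof.* Put $q=\kappa+1$ and $\theta=1/(8qC)$. For $1\le b\le q$, put $d_b=(2\kappa+1)^{b-1}$ and $p_b=\sum_{a<b}d_a$, so that $\kappa p_b\le d_b/2$. Let $M_b$ be $d_b^{-1/2}$ times the identity on a diagonal block of size $d_b$, with disjoint blocks for different $b$. Let the $b$-th mode-1 slice of $\mathcal T$ be $\theta^{b/2}M_b$.

Consider $\Lambda_b=\{i:i_1=1\text{ or }i_2\le p_b\}$. Placing slice $b$ first shows that

$$e_{\Lambda_b}(\mathcal T)^2\le\sum_{a>b}\theta^a\le2\theta^{b+1}.$$

Now fix $U$, and let $v$ be the last column of $U_1$. Choose $b$ with $|v_b|^2\ge1/q$. The error of truncation to $\kappa\Lambda_b$ is the norm of $Q\sum_av_a^*\theta^{a/2}M_a$, where $Q$ is an orthogonal projector of corank at most $\kappa p_b$. The columns of block $b$ alone contribute a squared error of at least

$$|v_b|^2\,\theta^b\,\frac{d_b-\kappa p_b}{d_b}\ge\frac{\theta^b}{2q}\ge C\,e_{\Lambda_b}(\mathcal T)^2+\frac{\theta^q}{4q}.\qquad\square$$

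For dimensions up to $I$ and a small enough tolerance, any bases that serve all lower sets thus need a dilation of order at least $\log I/\log\log I$.

### B. The HOSVD bases lose in the exponent

**Proposition 2.** *For $N\ge3$, $s>0$ and $d\ge3$, there is $\mathcal T\in\mathcal E(\omega_s)$, with all dimensions equal to $2d+1$, such that removing any $k\le d^{N-1}/2$ fibers from its HOSVD core leaves an error of at least $c_{N,s}\,d^{-2s-1/2}$, where $c_{N,s}>0$.*

*Proof.* In each mode take a real orthonormal basis $z,f_1,\dots,f_d,g_1,\dots,g_d$, and put $h=d^{-1/2}\sum_af_a$. In the coordinates $f_a$, let

$$\Delta=\operatorname{diag}(2+a/d)_{a\le d},\qquad F=(\Delta-hh^{\mathsf T})^{1/2}.$$

Then $2d-1\le\|F\|^2\le3d$. Let $\mathcal B_n$ equal $\sum_{a,b}F_{ab}f_a\otimes g_b$ in the modes $n$ and $n+1$, taken cyclically, and $z$ in every other mode. Set

$$\mathcal T=\beta\Big(h^{\otimes N}+\sum_{n=1}^N\mathcal B_n\Big),\qquad\beta^{-2}=4^{Ns}+3Nd(2d+1)^{4s}.$$

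In bases that begin with $z,h$, the summands have disjoint supports. Their weights are $2^{Ns}$ and at most $(2d+1)^{2s}$, respectively. Hence $\mathcal T\in\mathcal E(\omega_s)$.

Any two summands are orthogonal in at least two modes. So $\beta^{-2}T_{(n)}T_{(n)}^{\mathsf H}$ is block diagonal, with blocks $\Delta$, $\Delta-hh^{\mathsf T}$ and $(N-2)\|F\|^2$. The second block shares no eigenvalue with the first, by strict interlacing, and the third exceeds 3. Every $f_a$ is therefore a column of each HOSVD basis, up to a phase.

The $d^N$ core entries indexed by these columns all have modulus $\beta d^{-N/2}$. A fiber contains at most $d$ of them. At least half remain, so the error is at least $\beta/\sqrt2$. $\square$

In the HOSVD bases, the worst-case exponent of Algorithm 2 on $\mathcal E(\omega_s)$ is thus at most $(2s+\tfrac12)/(N-1)$. This is below the exponent $sN/(N-1)$ of Corollary 2 whenever $s>1/(2N-4)$, and it tends to zero as $N$ grows.

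### C. SeROAP deflation can be delayed arbitrarily

Take orthonormal vectors $z,f_1,\dots,f_r,g_1,\dots,g_d$, and let

$$\mathcal T=\sum_{a=1}^rf_a\otimes f_a\otimes f_a+\frac2{\sqrt d}\sum_{b=1}^dz\otimes g_b\otimes g_b.$$

For the box $\Lambda=\{1,\dots,r\}^3$, we have $e_\Lambda(\mathcal T)^2\le4$. With the mode order $[1\ 2\ 3]$, SeROAP selects the slice along $z$ while its norm exceeds 1. Each step removes one singular triplet of that slice and leaves the other slices unchanged. The squared error therefore exceeds $r$ after any $k<3d/4$ steps. Since $r$ and $d$ are arbitrary, SeROAP deflation satisfies no dimension-free bound like Corollary 1, even with a larger constant in place of $1+\varepsilon$.

## V. Discussion on Higher-Order Tensors

The results hold for every order, but the logarithmic factors grow quickly with $N$. The exponent of the logarithm in (7) is already 12 for three-way tensors. Proposition 1 shows that some dilation is needed, and we have not determined the smallest one. We report no numerical experiments and do not claim that the parameters (3) are practical.

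Two further limits should be noted. First, the overhead depends on $\ln(1/\delta)$. It is polylogarithmic in $m$ for algebraic error rates, but polynomial in $m$ for exponential rates. Second, Theorem 2 does not compare with $\rho_m(\mathcal T)$ for every individual tensor. For an arbitrary input, Corollary 1 with $\Lambda=\{1,\dots,m\}^N$ gives such a comparison, but with $m^{N-1}$ times a polylogarithmic number of terms.

## VI. Conclusions

For tensors of fixed order, finitely many SVDs give bases that are nearly optimal for all downward-closed truncations at once, up to a polylogarithmic dilation and a prescribed tolerance. Projections onto Kronecker vectors turn these bases into a rank-1 deflation. With polylogarithmically more terms, and up to a constant and the tolerance, it matches the best rank-$m$ error in the worst case over every monotone weight class, and with high probability for cores with decreasing magnitudes and random signs. It needs neither a best rank-1 approximation nor knowledge of the bases in which the tensor is compressible.
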